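\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newcommand{\HH}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\MM}{\mathcal M}
\newcommand{\BB}{\mathcal B}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bT}{\mathbf T}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Exact Low-Noise Tradeoff Between Sampling Rate and Error for Memoryless Finite Rate of Innovation Signals}
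\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the error in estimating a finite rate of innovation (FRI) signal depends on the sampling rate when both the kernels and the estimator are optimal. The signal consists of independent, identically distributed frames from a smooth parametric family which finitely many noiseless samples determine stably. White Gaussian noise is added before sampling, and the kernels may span any number of frames. At every rate above the mean rate of innovation, the low-noise limit of the ratio of mean-squared error to noise variance is given exactly by an optimization over a single frame. The lower bound covers all linear kernels and all estimators, including biased ones. It is attained by time sharing among Gaussian random kernels with suitable covariances. We also show that if the noisy waveform can be stored and sampled adaptively, then any rate above the mean rate of innovation attains the continuous-time Cram\'er--Rao bound in the low-noise limit. Finally, we evaluate the single-frame formula for a Poisson number of bandlimited pulses in the wideband limit. For a flat spectrum, the error then grows with the share of the parameters which are amplitudes rather than delays.
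\end{abstract}

\section{Introduction}

Many analog signals are described by a few parameters per unit time. In the absence of noise, such finite rate of innovation (FRI) signals can often be recovered from one sample per parameter \cite{vetterli,dragotti,gedalyahu,michaeli}. In noise, additional samples can reduce the error dramatically. The designer therefore needs to know the smallest mean-squared error (MSE) possible at each sampling rate, and the kernels which deliver it.

Ben-Haim, Michaeli and Eldar \cite{bme} studied this question for white noise of intensity $\sigma^2$ added before sampling. They showed that the Cram\'er--Rao bound (CRB) for a $K$-parameter signal observed in continuous time is $K\sigma^2$, and they computed the CRB for any given kernels. To choose the kernels, they placed a prior on the signal. They solved the resulting problem for \emph{linear} estimators, obtaining the Karhunen--Lo\`eve transform (KLT), and proposed using the same kernels for nonlinear recovery. Their experiments also suggested a rule of thumb for unions of subspaces: low-rate sampling works best when few of the parameters select the subspace.

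Several related problems have since been solved. Optimal sub-Nyquist sampling is understood for Gaussian processes, for which the best estimator is linear \cite{kipnis}. For scalar memoryless sources with noise added after sampling, Wu and Verd\'u \cite{wu} located the rate above which the MSE is $O(\sigma^2)$, and noted that no general formula for the optimal linear encoder was known. Renna et al.\ \cite{renna} located the corresponding threshold for one draw from a Gaussian mixture. Exact errors are known for sensing matrices with independent Gaussian entries \cite{reeves,barbier}. The noise folding and the loss of Fisher information caused by white random kernels are quantified in \cite{arias,pakrooh}. Haikin and Zamir \cite{haikin} asked which frames minimize noise amplification on a random coordinate subspace. These works determine thresholds, analyze particular ensembles, or treat special sources. We know of no published formula for the optimum over all kernels for a nonlinear signal family.

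In this paper we give such a formula in the low-noise limit. We consider independent, identically distributed (i.i.d.) frames, each drawn from a smooth parametric family. The number of parameters may vary from frame to frame, and pulses need not be separated. A kernel may extend over arbitrarily many frames, so the design space is unbounded. Nevertheless, the answer is a \emph{single-letter} formula: it involves one frame only. It has the form of the sampled CRB of \cite{bme}, with the projection onto the kernels replaced by an operator $0\preceq Q\preceq I$, and with the number of samples replaced by a specific nonlinear function of $Q$.

We draw three further conclusions. First, a fluctuating number of parameters forces the normalized error to have a simple pole at the rate of innovation. Second, the whole loss relative to continuous-time observation disappears if the waveform can be stored and sampled adaptively. Third, for wideband Poisson pulse streams the formula can be evaluated, and it departs from both the KLT and the rule of thumb.

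The proofs borrow several ideas. Summarizing the other frames by a Schur complement parallels the effective interference analysis of Tse and Hanly \cite{tse}, and the operators which arise are shorted operators \cite{anderson}. Our coarse estimate follows the usual pattern of posterior contraction proofs \cite{ghosal}. Lipschitz extension of a decoder is used in \cite{wu}. The adaptive scheme uses superposition and successive cancellation \cite{cover}.

Section~\ref{se:def} defines the problem and Section~\ref{se:sum} summarizes the results. Section~\ref{se:pre} collects preliminaries. The main theorem is proved in Section~\ref{se:main}, adaptive sampling is treated in Section~\ref{se:ad}, and pulse streams in Section~\ref{se:app}.

\section{Definitions}\label{se:def}

\subsection{Notation}

We write $\HH$ for the real space $L_2[0,T_0]$ and $P_T$ for the orthogonal projection onto a subspace $T$. Boldface letters refer to a block of $m$ frames, as in $\bx=(x_1,\dots,x_m)\in\HH^m$. Maps on $\HH$ act on blocks frame by frame. The trace norm is $\|\cdot\|_1$. The set of self-adjoint finite-rank operators on $\HH$ with $0\preceq Q\preceq I$ is $\QQ$. ``With high probability'' means with probability tending to one as $m\to\infty$.

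\subsection{Setting}

A frame is a random element $x$ of $\HH$ satisfying two assumptions.
\begin{enumerate}[{A}1)]
\item There is a discrete random index $J$ such that, given $J=i$, we have $x=h_i(\theta)$. Here $\theta$ has an almost everywhere continuous density on an open set $\Theta_i\subseteq\RR^{K_i}$, the map $h_i:\Theta_i\to\HH$ is continuously differentiable, and its derivative at $\theta$ is almost surely injective. We allow $K_i=0$.
\item $\E\|x\|^2<\infty$. Moreover, there are $\Lambda\ge1$ and a subspace $\HH_0$ of finite dimension $p$, with projection $P_0$, such that
\begin{equation}\label{eq:stable}
\|x-x'\|\le\Lambda\|P_0(x-x')\|\qquad\text{for all }x,x'\in\XX=\bigcup_i h_i(\Theta_i).
\end{equation}
\end{enumerate}
Let $T$ be the range of the derivative of $h_J$ at $\theta$, and let $K=\dim T$. We call $T$ the tangent space and $\rho=\E K$ the mean rate of innovation. All rates are per frame. By \eqref{eq:stable}, tangent vectors satisfy $\|u\|\le\Lambda\|P_0u\|$, so $K\le p$.

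Condition \eqref{eq:stable} asks that some finite set of noiseless samples, however large, be stable. It is automatic if $\XX$ spans a finite-dimensional space, as for periodic bandlimited pulses. It also holds for streams of at most $L$ periodic pulses whose Fourier coefficients satisfy $\tilde g_k\ne0$ for $|k|\le L$ and $\sum_k |k|^{4L}|\tilde g_k|^2<\infty$. Indeed, a difference of two streams has coefficients $\tilde g_kd_k$, where $d_k$ obeys a recurrence of order $2L$ with unimodular roots. Hence $|d_k|\le C_L(1+|k|)^{2L}\max_{|l|\le L}|d_l|$.

The frames $x_1,x_2,\dots$ are independent copies of $x$. We observe $y_j=x_j+\sigma w_j$, where the $w_j$ are standard white Gaussian noises, independent of each other and of the signal. A scheme of rate $r$ consists of a block length $m$, kernels $s_1,\dots,s_N\in\HH^m$ with $N\le rm$, and an arbitrary estimator $\hat\bx$ based on the samples $\langle\by,s_k\rangle$. No noise is added after sampling. Our object of study is
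\begin{equation}
D(r,\sigma)=\inf\ \frac1m\,\E\|\hat\bx-\bx\|^2 ,
\end{equation}
where the infimum is over all schemes of rate $r$. The scheme may depend on $\sigma$. Observing the samples is equivalent to observing $P\by$, where $P$ projects onto the span of the kernels.

\subsection{The Single-Frame Problem}

Let $U:\RR^K\to\HH$ be an isometry onto $T$. For $Q\in\QQ$ and $\eta\ge0$, put
\begin{equation}\label{eq:ce}
G_\eta=U(\eta I+U^*QU)^{-1}U^*,\qquad c_\eta(Q,T)=\Tr G_\eta,\qquad e_\eta(Q,T)=\Tr(Q-QG_\eta Q).
\end{equation}
If $U^*QU$ is singular we set $c_0=\infty$. We use the same notation on $\HH^m$. Completing the square gives
\begin{equation}\label{eq:var}
\langle v,(Q-QG_\eta Q)v\rangle=\min_{u\in T}\big\{\langle v-u,Q(v-u)\rangle+\eta\|u\|^2\big\},
\end{equation}
with minimizer $u=G_\eta Qv$. In particular $e_\eta\ge0$. Define
\begin{equation}
C(Q)=\E\,c_0(Q,T),\qquad R(Q)=\rho+\E\,e_0(Q,T),
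\end{equation}
where we consider only \emph{admissible} $Q\in\QQ$, meaning that $C(Q)<\infty$. Finally, let
\begin{equation}\label{eq:Xi}
\Xi(r)=\inf\Big\{\sum_i\pi_iC(Q_i):\ \sum_i\pi_iR(Q_i)\le r\Big\},
\end{equation}
where the infimum is over finite probability vectors $\pi$ and admissible $Q_i$. The choice $Q=qP_0$ with small $q$ shows that $\Xi(r)<\infty$ for $r>\rho$. Since $\Xi$ is convex, it is continuous on $(\rho,\infty)$.

\section{Summary of Main Results}\label{se:sum}

\subsection{Fixed Kernels}

Under A1--A2, we prove that
\[
D(r,\sigma)=\big(\Xi(r)+o(1)\big)\sigma^2\qquad\text{as }\sigma\to0,\text{ for every }r>\rho .
\]
Thus the signal model matters only through the distribution of its tangent space.

If $Q$ is a projection of rank $N$, then $R(Q)=N$, and $\sigma^2C(Q)$ is the mean of the sampled CRB of \cite[Th.~3]{bme}. The other operators in $\QQ$ describe what is gained by sharing samples among frames. Their price is
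\[
R(Q)=\Tr Q+\E\Tr\big[G_0(Q-Q^2)\big].
\]
The first term is what one would get by relaxing a rank constraint to a trace constraint. The second lies between $0$ and $\rho$, and accounts for interference between frames. The point $(R(Q),C(Q))$ is approached by Gaussian kernels whose covariance on each frame is $Q(I-Q)^{-1}$, after a small regularization of $Q$.

\subsection{Adaptive Kernels}

If each kernel may depend on the preceding samples, the optimal MSE is $(\rho+o(1))\sigma^2$ for every $r>\rho$. This is the continuous-time CRB of \cite{bme}. By contrast, if $K$ is not constant then $\Xi(r)$ diverges as $r\downarrow\rho$.

\subsection{Pulse Streams}

For a Poisson number of bandlimited pulses and growing bandwidth, \eqref{eq:Xi} reduces to a choice of at most two frequencies. Suppose that the spectrum is flat, that each delay carries $M$ amplitudes, and that a frame has $n$ Nyquist samples. Then
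\begin{equation}\label{eq:flat}
\frac{\Xi(r)}{\rho}\sim\frac{n}{r-\rho}\cdot\frac{M+1/3}{M+1}\qquad(n\to\infty).
\end{equation}

\section{Mathematical Prerequisites}\label{se:pre}

We use four standard results.
\begin{enumerate}[{F}1)]
\item \emph{Van Trees inequality} \cite{vantrees,gill}. Let $\xi$ have a smooth, compactly supported density with finite Fisher matrix $J_0$. Suppose we observe a $C^1$ function of $\xi$ in finite-dimensional white Gaussian noise, with Fisher matrix $J(\xi)$. Then every estimator satisfies $\E\|\hat\xi-\xi\|^2\ge\Tr(J_0+\E J(\xi))^{-1}$.
\item \emph{Gaussian matrices} \cite{davidson}. For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.
\item \emph{The Mar\v{c}enko--Pastur equation at zero.} Let $B$ have independent columns $\sqrt{\lambda_k}\,g_k$, with $g_k$ standard Gaussian in $\RR^{N'}$ and all $\lambda_k$ in a fixed compact subset of $(0,\infty)$. Suppose that $N'/m\to\alpha>0$, and that $\frac1m\sum_k\delta_{\lambda_k}$ converges weakly to a measure $\mu$ of mass greater than $\alpha$. Then $\Tr(BB^*)^{-1}$ converges in probability to the unique $\tau>0$ with $\int\frac{\tau\lambda}{1+\tau\lambda}\,d\mu=\alpha$. This is the Stieltjes transform equation of \cite{silverstein} at the origin. It may be evaluated there because, by F2, the smallest eigenvalue of $BB^*/m$ stays away from zero.
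\item \emph{Kirszbraun's theorem.} A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. By \eqref{eq:stable}, there is therefore a $\Lambda$-Lipschitz map $\Psi:\HH\to\HH$ with $\Psi=\Psi\circ P_0$ and $\Psi(x)=x$ on $\XX$.
\end{enumerate}

We also need a local description of $\XX$. An \emph{$\eps$-patch} is a set $\MM=\phi(O)\subseteq\XX$, where $O$ is an open ball in a tangent space $S$ and $\phi(\xi)=\xi+\psi(\xi)$, for a $C^1$ map $\psi:O\to S^\perp$ with $\|D\psi\|\le\eps$. On a patch,
\begin{equation}\label{eq:secant}
\dist(x-x',S)\le\eps\|x-x'\|\qquad(x,x'\in\MM).
\end{equation}

\begin{lemma}\label{le:patch}
For each $\eps\in(0,1/4)$ there are countably many $\eps$-patches $(\MM_b,S_b,\phi_b)$, $b\ge1$, with the following properties.
\begin{enumerate}[(a)]
\item One can attach to $x$ a random label $\beta$ with finitely many values, such that $\Pr\{\beta=0\}\le\eps$. Each nonzero value specifies a patch $b$. Given this value, $\|P_T-P_{S_b}\|\le\eps$ and $x=\phi_b(\xi)$, where $\xi$ has a smooth, compactly supported density with finite Fisher matrix.
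\item There is a measurable function $b(x)$ such that, almost surely, $x\in\MM_{b(x)}$ and $\|P_T-P_{S(x)}\|\le\eps$, where $S(x)=S_{b(x)}$. There are finitely many disjoint compact sets $F_b\subseteq\{x\in\MM_b:b(x)=b\}$ whose union has probability at least $1-\eps$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{ap:patch}. The next lemma lets us regularize $Q$ at a small cost.

\begin{lemma}\label{le:reg}
Let $Q\in\QQ$ and $\eta\ge0$, with $c_\eta(Q,T)<\infty$. Let $P_1$ project onto an $n$-dimensional space containing $\HH_0$, and let $a>0$ satisfy $a\ge\Lambda^2\eta$. Then $Q'=(Q+aP_1)/(1+2a)$ is admissible, and
\[
c_0(Q',T)\le(1+2a)\,c_\eta(Q,T),\qquad e_0(Q',T)\le e_\eta(Q,T)+2a\big(n+c_\eta(Q,T)\big).
\]
\end{lemma}

\begin{proof}
We have $aU^*P_1U\succeq a\Lambda^{-2}I\succeq\eta I$, which gives admissibility and the first inequality. For the second, write \eqref{eq:var} for $Q'$ with $\eta=0$, use $Q'\preceq Q+aP_1$, and substitute $u=G_\eta Qv$. The result is at most
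\[
\langle v,(Q-QG_\eta Q)v\rangle+2a\|P_1v\|^2+2a\|G_\eta Qv\|^2 .
\]
Now sum over an orthonormal basis, and use $\Tr(G_\eta Q^2G_\eta)\le\Tr(G_\eta QG_\eta)\le\Tr G_\eta$.
\end{proof}

\section{The Optimal Error for Fixed Kernels}\label{se:main}

\begin{theorem}\label{th:main}
For i.i.d.\ frames satisfying A1--A2,
\[
\lim_{\sigma\to0}\frac{D(r,\sigma)}{\sigma^2}=\begin{cases}\Xi(r),&r>\rho,\\ \infty,&0\le r<\rho.\end{cases}
\]
\end{theorem}

We prove the lower bound first and then construct the kernels. Throughout, $\bT=T_1\oplus\dots\oplus T_m$ is the tangent space of a block, $K_j=\dim T_j$, and $\bU$ is a block-diagonal isometry onto $\bT$.

\subsection{A Lower Bound for All Kernels and Estimators}

The first step replaces the signal family by its tangent spaces. The error in doing so must be uniform in the block length and in the kernels, however ill-conditioned they are.

\begin{lemma}\label{le:vt}
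For all $\eta,\delta>0$ there is $\sigma_0>0$ with the following property. For $\sigma<\sigma_0$, every $m$, every finite-rank projection $P$ on $\HH^m$, and every estimator based on $P\by$,
\[
\E\|\hat\bx-\bx\|^2\ge\sigma^2\big(\E\,c_\eta(P,\bT)-\delta m\big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:patch}(a) with $\eps<\eta/3$. Reveal all the labels to the estimator, and also reveal $x_j$ whenever $\beta_j=0$. Let $\bS$ be the direct sum of the spaces $S_b$ of the remaining frames. These frames are given by $\phi(\xi)=\xi+\psi(\xi)$, where $\xi=P_\bS\bx$. The prior of $\xi$ is a product, so its Fisher matrix is at most $j_\eps I$ for a constant $j_\eps$ independent of $m$.

The derivative $D\psi$ is block diagonal, so its norm is at most $\eps$. Writing $\iota$ for the inclusion of $\bS$ in $\HH^m$, the Fisher matrix of the data is
\[
\sigma^{-2}(\iota+D\psi)^*P(\iota+D\psi)\preceq\sigma^{-2}(\iota^*P\iota+3\eps I).
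\]
Once $3\eps+\sigma^2j_\eps\le\eta$, F1 applied to $\hat\xi=P_\bS\hat\bx$ gives $\E\|\hat\bx-\bx\|^2\ge\sigma^2\E\,c_\eta(P,\bS)$.

It remains to replace $\bS$ by $\bT$. With $f(s)=s/(\eta+s)$, we have
\[
\eta\,c_\eta(P,\bT)=\Tr P_\bT-\Tr f(PP_\bT P),
\]
and likewise for $\bS$. By the resolvent identity, $\|f(A)-f(A')\|_1\le\|A-A'\|_1/\eta$ for $A,A'\succeq0$. Hence
\[
\E|c_\eta(P,\bS)-c_\eta(P,\bT)|\le(\eta^{-1}+\eta^{-2})\,\E\|P_\bS-P_\bT\|_1\le(\eta^{-1}+\eta^{-2})\,3p\eps m .
\]
This is at most $\delta m$ for small $\eps$.
\end{proof}

The second step is an exact accounting identity. It assigns an operator to each frame, and expresses both the error and the number of samples in terms of these operators.

\begin{lemma}\label{le:dec}
Let $P$ be a projection of rank $N$ on $\HH^m$. Suppose that $\eta>0$, or that $\eta=0$ and $\bU^*P\bU$ is invertible. Let $\iota_j$ embed $\HH$ as the $j$th frame, let $\bT_{-j}=\bigoplus_{i\ne j}T_i$, and define $Q_j$ by
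\begin{equation}\label{eq:Qj}
\langle v,Q_jv\rangle=\min_{\bu\in\bT_{-j}}\big\{\|P(\iota_jv-\bu)\|^2+\eta\|\bu\|^2\big\}.
\end{equation}
Then $Q_j\in\QQ$, it is a function of $P$ and $\bT_{-j}$ only, and
\begin{align}
c_\eta(P,\bT)&=\sum_j c_\eta(Q_j,T_j),\label{eq:id1}\\
N+\eta\,c_\eta(P,\bT)&=\sum_j\big[K_j+e_\eta(Q_j,T_j)\big].\label{eq:id2}
\end{align}
\end{lemma}

\begin{proof}
We have $0\preceq Q_j\preceq\iota_j^*P\iota_j$, so $Q_j\in\QQ$. Eliminating all blocks but the $j$th from $\eta I+\bU^*P\bU$ leaves the Schur complement $\eta I+U_j^*Q_jU_j$. Its inverse is the $j$th diagonal block of the full inverse, which proves \eqref{eq:id1}.

Next, apply \eqref{eq:var} to $(P,\bT)$ at the vector $\iota_jv$, minimizing first over $\bT_{-j}$ and then over $T_j$. The result is the right side of \eqref{eq:var} for $(Q_j,T_j)$ at $v$. Summing over an orthonormal basis and over $j$ gives $e_\eta(P,\bT)=\sum_je_\eta(Q_j,T_j)$. On the other hand, since $P^2=P$,
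\[
e_\eta(P,\bT)=N-\Tr\big[(\eta I+\bU^*P\bU)^{-1}\bU^*P\bU\big]=N-\sum_jK_j+\eta\,c_\eta(P,\bT).
\]
This proves \eqref{eq:id2}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Suppose that $\liminf_{\sigma\to0}D(r,\sigma)/\sigma^2<\gamma<\infty$, and fix $\eta>0$. By Lemma~\ref{le:vt}, there are $m$ and a projection $P$ of rank at most $rm$ with $\E\,c_\eta(P,\bT)\le\gamma m$.

Let $Q=Q_j$, where $j$ is uniform on $\{1,\dots,m\}$. Because the frames are i.i.d., $T_j$ is independent of $Q$ and is distributed as $T$. Lemma~\ref{le:dec} therefore gives
\[
\E\,c_\eta(Q,T)\le\gamma,\qquad \rho+\E\,e_\eta(Q,T)\le r+\eta\gamma ,
\]
with $Q$ and $T$ independent. If $r<\rho$, the second inequality fails for small $\eta$, so the limit is infinite.

If $r>\rho$, apply Lemma~\ref{le:reg} with $P_1=P_0$ and $a=\Lambda^2\eta$. We obtain a random admissible $Q'$ with
\[
\E\,C(Q')\le(1+2a)\gamma,\qquad\E\,R(Q')\le r+\eta\gamma+2a(p+\gamma).
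\]
The mean of a random point of the plane lies in the convex hull of its range. Hence $\Xi\big(r+\eta\gamma+2a(p+\gamma)\big)\le(1+2a)\gamma$. Letting $\eta\to0$ gives $\Xi(r)\le\gamma$.
\end{proof}

\subsection{Optimal Sampling Kernels}

The lower bound lets the operators $Q_j$ range over all of $\QQ$. We now show that nothing is lost by this: after regularization, any prescribed $Q$ can be realized.

Let $\HH_1\supset\HH_0$ have finite dimension $n>p$ and projection $P_1$. Call $Q$ \emph{regular} if, for some such $\HH_1$ and some $a>0$, we have $aP_1\preceq Q\preceq(1-a)P_1$. For regular $Q$, put
\begin{equation}\label{eq:ens}
r=R(Q),\qquad N=\lfloor rm\rfloor,\qquad\Sigma=Q(I-Q)^{-1}.
\end{equation}
The operator $Q-QG_0Q$ has rank $n-K\ge1$ and norm less than one, so $\rho<r<n$. Draw $N$ kernels whose restrictions to the $m$ frames are independent $\mathcal N(0,\Sigma)$ vectors. Let $A:\HH^m\to\RR^N$ be the sampling map, and let $P$ project onto the span of the kernels.

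\begin{lemma}\label{le:rm}
For this ensemble there is $c>0$ such that the following hold.
\begin{enumerate}[(a)]
\item Let $m$ be large, and let $V\subset\HH_1^m$ be a fixed subspace of dimension at most $(\rho+r)m/2$. With probability at least $1-e^{-cm}$, we have $\|Pv\|\ge c\|v\|$ for all $v\in V$.
\item The event $\EE=\{\bU^*P\bU\succeq c^2\Lambda^{-2}I\}$ holds with high probability, and $\frac1m\E[c_0(P,\bT);\EE]\to C(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from F2 and $\|Pv\|\ge\|Av\|/\|A\|$. Applied to $V=P_1\bT$, together with the law of large numbers, it gives $\Pr(\EE)\to1$.

Define $Q_1$ by \eqref{eq:Qj} with $\eta=0$. By \eqref{eq:id1} and symmetry, the mean in (b) equals $\E[c_0(Q_1,T_1);\EE]$. The integrand is at most $p\Lambda^2/c^2$. It therefore suffices to prove that $Q_1\to Q$ in probability.

By \eqref{eq:Qj}, $Q_1=\iota_1^*P'\iota_1$, where $P'$ projects onto
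\[
\operatorname{range}(P)\cap\bT_{-1}^\perp=\{A^*z:\ z\perp A\bT_{-1}\}.
\]
Condition on the tangent spaces and on the restriction of $A$ to $\bT_{-1}$. Choose an orthonormal basis $z_1,\dots,z_{N'}$ of $(A\bT_{-1})^\perp$, where $N'=N-\sum_{i\ne1}K_i$. By Gaussian regression, each kernel is a fixed linear function of its inner products with $\bT_{-1}$, plus an independent residual with covariance
\[
\Sigma\oplus\Sigma_{T_2}\oplus\dots\oplus\Sigma_{T_m},\qquad\Sigma_T=\Sigma-\Sigma U(U^*\Sigma U)^{-1}U^*\Sigma .
\]
The regression terms cancel in $A^*z_k$. The vectors $A^*z_k$ are thus independent centered Gaussians with this covariance.

Arrange them as the rows of $[B_1\ B]$, where $B_1$ corresponds to the first frame. Then
\[
Q_1=B_1^*(B_1B_1^*+BB^*)^{-1}B_1=F(I+F)^{-1},\qquad F=B_1^*(BB^*)^{-1}B_1 ,
\]
whenever $BB^*$ is invertible. The operator $\Sigma_T$ has $n-K$ nonzero eigenvalues, which lie between the extreme eigenvalues of $\Sigma$ on $\HH_1$. Since $0<r-\rho<n-\rho$, F3 applies to $B$. It gives $\Tr(BB^*)^{-1}\to\tau$, where
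\begin{equation}\label{eq:mp}
\E\Tr\big[\tau\Sigma_T(I+\tau\Sigma_T)^{-1}\big]=r-\rho .
\end{equation}

We claim that $\tau=1$. Work in $\HH_1$. Both $\Sigma_T$ and $Q-QG_0Q$ vanish on $P_1T$. By block inversion, on the orthogonal complement of $P_1T$ they are the inverses of the compressions of $\Sigma^{-1}$ and $Q^{-1}$, respectively. Since $Q^{-1}=\Sigma^{-1}+I$, it follows that
\[
\Sigma_T(I+\Sigma_T)^{-1}=Q-QG_0Q .
\]
At $\tau=1$, equation \eqref{eq:mp} therefore reads $R(Q)=r$, which proves the claim.

Finally, given $B$, the matrix $F$ has mean $\Tr(BB^*)^{-1}\Sigma$. Its entries have variance $O(\Tr(BB^*)^{-2})$, which is $O(1/m)$ with high probability by F2. Hence $F\to\Sigma$ and $Q_1\to Q$.
\end{proof}

Lemma~\ref{le:rm} computes the error of an oracle which knows the tangent spaces. An actual estimator must first locate the signal, and in a long block it may misidentify a positive fraction of the frames at any fixed noise level. The next result, proved in Appendix~\ref{ap:ach}, shows that this costs only $o(\sigma^2)$.

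\begin{proposition}\label{pr:ach}
For regular $Q$, the kernels \eqref{eq:ens} admit estimators such that
\[
\limsup_{\sigma\to0}\ \limsup_{m\to\infty}\ \frac{\E\|\hat\bx-\bx\|^2}{m\sigma^2}\le C(Q),
\]
where the expectation includes the draw of the kernels.
\end{proposition}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Some realization of the kernels does at least as well as the average. Thus $\limsup_{\sigma\to0}D(R(Q),\sigma)/\sigma^2\le C(Q)$ for regular $Q$.

Fix $\rho<r'<r$ and a nearly optimal mixture in the definition of $\Xi(r')$. Apply Lemma~\ref{le:reg} to each $Q_i$, with $\eta=0$, small $a$, and $\HH_1$ containing the range of $Q_i$. This makes the $Q_i$ regular, with an arbitrarily small increase in cost and rate. Perturb the weights to rational ones, keeping the mean rate below $r$, and concatenate the schemes in these proportions. This gives $\limsup_{\sigma\to0}D(r,\sigma)/\sigma^2\le\Xi(r')$. Now let $r'\uparrow r$.
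\end{proof}

\subsection{Sampling Near the Rate of Innovation}

Near $r=\rho$, the tradeoff is governed by the single number
\[
\kappa=\inf_{Q\text{ admissible}}C(Q)\,\big(R(Q)-\rho\big).
\]

\begin{corollary}\label{co:pole}
Under A1--A2, $\Xi(r)\ge\kappa/(r-\rho)$ for all $r>\rho$, and $(r-\rho)\,\Xi(r)\to\kappa$ as $r\downarrow\rho$. Moreover,
\[
\kappa\ge\Big(\sum_{i\ge1}\sqrt{\Pr\{K\ge i\}\Pr\{K<i\}}\Big)^2,
\]
which is positive unless $K$ is almost surely constant.
\end{corollary}

\begin{proof}
The first claim follows by applying the Cauchy--Schwarz inequality to a mixture in \eqref{eq:Xi}. Replacing $Q$ by $qQ$, with $0<q\le1$, divides $C$ by $q$ and multiplies $R-\rho$ by $q$. This gives the limit.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q$. By interlacing, $c_0\ge\sum_{i\le K}\lambda_i^{-1}$ and $e_0\ge\sum_{i>K}\lambda_i$. Take expectations and apply the Cauchy--Schwarz inequality again.
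\end{proof}

\section{Adaptive Sampling Kernels}\label{se:ad}

Now let each kernel depend on the samples already taken. Every sample sees the same noisy waveform $\by$, so this requires analog storage, and repeating a sample brings no benefit. To keep the samples well defined, kernels are selected from a countable set, which may be drawn at random in advance. Let $D_{\rm ad}(r,\sigma)$ be the optimal MSE per frame with at most $rm$ samples in $m$ frames.

Adaptivity is known to help in sparse recovery \cite{indyk}. In our setting, the obvious plan is to locate each frame and then sample its tangent space. This pays for the parameters twice. We avoid the first payment by letting one set of $p$ samples locate arbitrarily many frames.

\begin{theorem}\label{th:ad}
For i.i.d.\ frames satisfying A1--A2 and every $r>\rho$,
\[
\lim_{\sigma\to0}\frac{D_{\rm ad}(r,\sigma)}{\sigma^2}=\rho .
\]
\end{theorem}

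\begin{proof}
\emph{Lower bound.} No scheme does better than the conditional mean given all of $\by$. We have $c_\eta(P,\bT)\ge\sum_jK_j/(1+\eta)$ for every $P$. Apply Lemma~\ref{le:vt} to finite-rank projections increasing to $I$, use martingale convergence, and let $\eta,\delta\to0$. (For scalar sources this limit is the MMSE dimension \cite{mmsedim}.)

\emph{The scheme.} Fix $m$, a threshold $t$, and $\eps$. Use the sets $F_b$ of Lemma~\ref{le:patch}(b), and put $\delta=\sigma^{1/m}$. Spend $p$ samples to obtain
\[
v=\sum_{j=1}^m\delta^{j-1}P_0y_j .
\]
Then, for $j=1,\dots,m$ in turn, compute
\[
v_j=\delta^{1-j}\Big(v-\sum_{i<j}\delta^{i-1}P_0\hat x_i\Big).
\]
Choose the $b$ for which $P_0F_b$ is nearest to $v_j$. Spend $\dim S_b$ samples to obtain $P_{S_b}y_j$, and set $\hat x_j=\phi_b(P_{S_b}y_j)$. If this is undefined, let $\hat x_j$ be a fixed point of $\XX$.

Finally, test the result with three independent standard Gaussian kernels $g_k\in\HH_0^m$. Accept $\hat\bx$ if $\sum_k\langle\by-\hat\bx,g_k\rangle^2\le t^2\sigma^2$. Otherwise, spend $mp$ further samples and output $\Psi(P_0\by)$, whose error is at most $\Lambda\sigma\|P_0\bw\|$.

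\emph{Typical behavior.} Let $\mathcal G$ be the event that all the frames lie in $\bigcup_bF_b$, so that $\Pr(\mathcal G^c)\le m\eps$. Fix a realization of the signal and noise in $\mathcal G$, and let $\sigma\to0$. If $\hat x_i-x_i=O(\sigma)$ for $i<j$, then
\[
v_j-P_0x_j=O(\sigma\delta^{1-m})+O(\delta)=O(\delta).
\]
By \eqref{eq:stable}, the compact sets $P_0F_b$ are disjoint. Hence the index $b(x_j)$ is eventually chosen, and then
\begin{equation}\label{eq:aderr}
\|\hat x_j-x_j\|\le(1+\eps)\,\sigma\|P_{S(x_j)}w_j\| .
\end{equation}
By induction this holds for all $j$. Markov's inequality now shows that the probability of rejection has upper limit at most $q=m\eps+C_m/t^2$. Here $C_m$ denotes a constant independent of $\sigma$, $t$ and $\eps$.

\emph{Undetected errors.} Let $Z=\|P_0(\by-\hat\bx)\|/\sigma$. Given the signal and noise, the test accepts with probability at most $(t/Z)^3$. Hence $\E[Z^3;\text{accept}]\le t^3$. Since $\hat x_j\in\XX$, we also have $\|\hat\bx-\bx\|/\sigma\le\Lambda(Z+\|P_0\bw\|)$. On acceptance, the normalized error therefore has a third moment bounded uniformly in $\sigma$ and $\eps$.

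Treat acceptance on $\mathcal G$ by \eqref{eq:aderr} and uniform integrability. Treat acceptance on $\mathcal G^c$, and rejection, by H\"older's inequality. The MSE per frame, divided by $\sigma^2$, then has upper limit at most
\[
(1+\eps)^2\rho+C_{m,t}\,\eps^{1/3}+C_m\sqrt q .
\]
The mean number of samples per frame has upper limit at most $\rho+(p+3)/m+p(m\eps+q)$. Choose $m$ large, then $t$ large, then $\eps$ small. Both bounds become arbitrarily close to $\rho$.

\emph{Fixed budget.} Repeat the scheme on many independent groups of $m$ frames. Stop when the remaining budget might not cover a group, and estimate all later groups by zero. The mean rate is below $r$, so the expected fraction of unserved groups tends to zero at fixed $\sigma$. Whether a group is served is independent of its content, so these groups contribute nothing in the limit.
\end{proof}

\section{Application: Channel Estimation}\label{se:app}

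We now evaluate \eqref{eq:Xi} for the channel sounding models of \cite{bme}. A frame consists of $M$ periods of unit length, so $\HH=L_2[0,1]\otimes\RR^M$. Let
\begin{equation}\label{eq:stream}
x=\sum_{\ell=1}^Lg(\cdot-t_\ell)\otimes a_\ell ,
\end{equation}
where shifts are cyclic within each period. The delays $t_\ell$ are uniform on $(0,1)$, the amplitude vectors $a_\ell$ are standard Gaussian in $\RR^M$, and all are independent. The case $M=1$ is the periodic model, and $M>1$ is a cyclic version of the semi-periodic model.

The real pulse $g$ has integer bandwidth $W$. Its Fourier coefficients satisfy $|\tilde g_k|^2=\Phi(k/W)$ for $|k|\le W$ and vanish otherwise. The function $\Phi$ is even, continuous and positive on $[-1,1]$, with $\int\Phi=1$. Put $s_2=\int\omega^2\Phi(\omega)\,d\omega$. The number of pulses $L$ is Poisson with mean $\lambda>0$, conditioned on $L\le W$.

For distinct delays, the $2L$ shifts of $g$ and $g'$ are linearly independent, by the confluent Vandermonde determinant. Thus A1--A2 hold with $K=(M+1)L$. We write $\Xi_W$ and $\rho_W$ to show the dependence on the bandwidth, and note that $\rho_W\uparrow\lambda(M+1)$.

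\subsection{The Wideband Law}

\begin{theorem}\label{th:pulse}
For the model \eqref{eq:stream}, fix $M$, $\lambda$, $\Phi$ and $r>\lambda(M+1)$. Then
\[
\lim_{W\to\infty}\frac{\Xi_W(r)}{W}=\frac{\lambda M\,\Gamma}{r-\lambda(M+1)},\qquad
\Gamma=\min_\nu\left\{\frac{M}{\int\Phi\,d\nu}+\frac{s_2}{\int\omega^2\Phi\,d\nu}\right\},
\]
where $\nu$ ranges over the probability measures on $[-1,1]$.
\end{theorem}

\begin{proof}
Let $u_t=g(\cdot-t)/\|g\|$ and $\dot u_t=g'(\cdot-t)/\|g'\|$. Form the map $V:\RR^K\to\HH$ which has, for each pulse, $M$ amplitude columns $u_{t_\ell}\otimes\mathbf e_i$ and one delay column $\dot u_{t_\ell}\otimes a_\ell/\|a_\ell\|$. Its range is $T$, so
\[
c_0(Q,T)=\Tr\big[(V^*QV)^{-1}V^*V\big].
\]
For continuous $f$ and $t\notin\mathbb Z$, summation by parts and uniform approximation give
\begin{equation}\label{eq:rl}
\frac1W\sum_{|k|\le W}f(k/W)\,e^{2\pi\mathrm ikt}\to0 .
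\end{equation}
The columns belonging to one pulse are orthonormal. Hence $V^*V\to I$ for each fixed configuration with distinct delays.

\emph{Lower bound.} Fix $\eps>0$ and let $\mathcal A=\{V^*V\succeq(1-\eps)I\}$. Then $\E[L;\mathcal A]\to\lambda$. Let $Q$ be any admissible operator. Write $Q^{(\ell)}$ for $Q-QG_0Q$ formed with the tangent space of all pulses except the $\ell$th. By \eqref{eq:var}, the diagonal entry of $(V^*QV)^{-1}$ at a column $v$ of pulse $\ell$ is at least $1/\langle v,Q^{(\ell)}v\rangle$.

Let $\alpha_1$ be the expected sum of $\langle v,Q^{(\ell)}v\rangle$ over all amplitude columns, and let $\alpha_2$ be the same for the delay columns. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
C(Q)\ge(1-\eps)\,\E[L;\mathcal A]^2\left(\frac{M^2}{\alpha_1}+\frac1{\alpha_2}\right).
\end{equation}

Put $\bar Q=\E[Q-QG_0Q]$, whose trace is $\Delta=R(Q)-\rho_W$. Since $l\Pr\{L=l\}\le\lambda\Pr\{L=l-1\}$, and each pulse is independent of the others,
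\[
\alpha_1\le\lambda\Tr\Big[\bar Q\Big(\int_0^1u_tu_t^*\,dt\otimes I\Big)\Big],\qquad
\alpha_2\le\frac\lambda M\Tr\Big[\bar Q\Big(\int_0^1\dot u_t\dot u_t^*\,dt\otimes I\Big)\Big].
\]
For large $W$, \eqref{eq:cs} and admissibility therefore force $\Delta>0$. The two integrals are Fourier multipliers on $|k|\le W$. Up to factors $1+o(1)$ depending only on $W$, their symbols are $\Phi(k/W)/W$ and $(k/W)^2\Phi(k/W)/(s_2W)$.

For $0\le k\le W$, let $\nu$ assign to $k/W$ the fraction of $\Tr\bar Q$ carried by the frequencies $\pm k$. Its total mass is at most one. Substituting in \eqref{eq:cs}, we obtain, uniformly in $Q$,
\[
C(Q)\,\Delta\ge(1-\eps-o(1))\,\lambda MW\left(\frac M{\int\Phi\,d\nu}+\frac{s_2}{\int\omega^2\Phi\,d\nu}\right)\ge(1-\eps-o(1))\,\lambda MW\Gamma .
\]
Corollary~\ref{co:pole} now gives the lower bound.

\emph{Upper bound.} Let $\varphi$ be an even, continuous, positive probability density on $[-1,1]$. Let $Q$ act on each period as the multiplier $q\varphi(k/W)$, $|k|\le W$. Choose $q$ so that $\Tr Q=r-\lambda(M+1)$. Then $q\sim(r-\lambda(M+1))/(MW)$, so $Q\in\QQ$ for large $W$. Also $R(Q)\le\rho_W+\Tr Q\le r$.

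By \eqref{eq:rl} and the evenness of $\varphi$, the matrix $V^*QV/q$ tends to a diagonal matrix. Its amplitude entries are $\int\Phi\varphi$ and its delay entries are $\int\omega^2\Phi\varphi/s_2$. Since $q\,c_0(Q,T)\le K/\min\varphi$ even when pulses nearly coincide, dominated convergence gives
\[
q\,C(Q)\to\lambda\left(\frac M{\int\Phi\varphi}+\frac{s_2}{\int\omega^2\Phi\varphi}\right).
\]
Finally, let $\varphi$ approach a symmetric minimizer $\nu$ weakly.
\end{proof}

\subsection{Choosing the Sampling Kernels}

The proof shows that Gaussian kernels with normalized power spectrum close to a minimizer $\nu$ are nearly optimal. The objective depends on $\nu$ through two moments, and its minimum lies on the boundary of their convex range. Hence a minimizer needs at most two values of $|\omega|$.

For a pulse whose spectrum decreases with $|\omega|$, the KLT selects the lowest frequencies. As $W\to\infty$ this corresponds to $\nu=\delta_0$, where the objective is infinite. The KLT ranks frequencies by the energy $\Phi$ alone, whereas estimating delays also calls for $\omega^2\Phi$.

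\subsection{Periodic and Semi-Periodic Models}

For a flat spectrum, $\Phi=1/2$ and $s_2=1/3$. The minimizer sits at the band edges, and $\Gamma=2(M+1/3)$. With $n=M(2W+1)$, this gives \eqref{eq:flat}.

Compare two models with asymptotically equal $n$, $r$ and $\rho$. The factor $(M+1/3)/(M+1)$ equals $2/3$ for the periodic model, in which half of the parameters select the subspace. It increases to $1$ as $M\to\infty$, when almost none do. In this regime, the ordering is therefore the reverse of the one suggested by the rule of thumb of \cite{bme}. This does not conflict with the experiments reported there, which used low-pass kernels on a single frame. It shows that the advantage of the semi-periodic model is not a property of the model alone.

\section{Conclusion}

For memoryless FRI signals satisfying A1--A2, we found the exact low-noise MSE of optimal linear sampling at every rate above the mean rate of innovation. The answer is a single-frame optimization which depends only on the law of the tangent space. It is attained by time sharing among colored Gaussian kernels, and it has an explicit wideband limit for Poisson pulse streams. With adaptive kernels, the same rates suffice to reach the continuous-time CRB.

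All of these results are limits as $\sigma\to0$ with unrestricted block length. We give no rate of convergence, and the adaptive scheme in particular needs a noise level exponentially small in the number of frames per group. The estimator for fixed kernels is not computationally efficient, and \eqref{eq:Xi} is not in general a convex program in the $Q_i$. Dependent frames, noise added after sampling, and fixed noise levels are not treated here.

\appendices

\section{Proof of Lemma~\ref{le:patch}}\label{ap:patch}

Let $\theta_0$ be a point where the derivative of $h_i$ is injective, with range $S$. By the inverse function theorem, $\theta\mapsto\xi=P_Sh_i(\theta)$ maps a neighborhood of $\theta_0$ diffeomorphically onto a ball in $S$. If the ball is small, the image of this neighborhood under $h_i$ is an $\eps$-patch, and its tangent spaces satisfy $\|P_T-P_S\|\le\eps$. Countably many such neighborhoods cover almost all parameter values.

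(a) Split the law of $(J,\theta)$ by a continuous partition of unity subordinate to this cover. In the coordinate $\xi$, each piece has an almost everywhere continuous density. Such a density is the almost everywhere increasing limit of its lower step functions on dyadic cubes. It can therefore be approximated from below in $L_1$ by finite sums of squares of smooth, compactly supported functions. Each such square, once normalized, has finite Fisher matrix. Keep finitely many, with total mass at least $1-\eps$, and give each its own label. Give the remaining mass the label $0$.

(b) Among the patches containing $x$, let $b(x)$ be the first one of smallest dimension. Patches are countable unions of compact sets, so this function is measurable. Since $x$ lies in a patch of dimension $K$, we have $\dim S(x)\le K$.

By Lebesgue's density theorem, applied to the countably many sets $h_i^{-1}(\MM_b)$, the parameter $\theta$ is almost surely a density point of $h_J^{-1}(\MM_{b(x)})$. Every unit vector of $T$ is then a limit of normalized secants of $\MM_{b(x)}$. By \eqref{eq:secant}, it lies within $\eps$ of $S(x)$. This forces $\dim S(x)=K$, and hence $\|P_T-P_{S(x)}\|\le\eps$. The sets $F_b$ exist by inner regularity of the law of $x$. \qed

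\section{Proof of Proposition~\ref{pr:ach}}\label{ap:ach}

The estimator first draws $\bx'$ from the posterior given $(A,A\by)$, and then refines it by least squares. Randomization is harmless, since the conditional mean does at least as well. Note that $\bx'$ has the same marginal law as $\bx$. Constants denoted by $C$ may depend on the source and on $Q$, but not on $m$, $\sigma$ or $\eps$.

\subsection{A Coarse Estimate}

We show that there is a constant $C_1$ such that, for every fixed $\sigma>0$, with high probability
\begin{equation}\label{eq:coarse}
\|\bx'-\bx\|\le C_1\sigma\sqrt m .
\end{equation}

Let $\mu$ be the law of $z=P_1x$, and put $q_d(z)=\int e^{-\|z-z'\|^2/d^2}\mu(dz')$. Fix $\eps_0\in(0,1/4)$ with $\rho'=\rho+n\eps_0<r$. We first prove that
\begin{equation}\label{eq:growth}
0\le\E\log\frac{q_d(z)}{q_\sigma(z)}\le\rho'\log\frac d\sigma+C\qquad(d\ge\sigma).
\end{equation}
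Take the sets $F_b$ of Lemma~\ref{le:patch}(b) for $\eps_0$. Put $\alpha(x)=\dim S_b$ on $F_b$, and $\alpha(x)=n$ on the complement of their union. Then $\E\alpha\le\rho'$.

Partition $\HH_1$ into cubes of side $\sigma$. For each of the finitely many classes just defined, the part of its image under $P_1$ inside a ball of radius $s\ge\sigma$ meets at most $C(s/\sigma)^\alpha$ cubes. For $F_b$ this holds because $P_1\phi_b$ is bi-Lipschitz. On any cube $\mathcal C$ we have $q_\sigma\ge e^{-n}\mu(\mathcal C)$, so $\int_{\mathcal C}q_\sigma^{-1}d\mu\le e^n$. Dividing $\HH_1$ into annuli of width $d$ about any point $z'$, we obtain
\[
\E\left[\frac{e^{-\|z-z'\|^2/d^2}}{q_\sigma(z)}\Big(\frac\sigma d\Big)^{\alpha(x)}\right]\le C\sum_{l\ge1}l^ne^{-(l-1)^2}<\infty .
\]
Integrating over $z'\sim\mu$ and applying Jensen's inequality proves \eqref{eq:growth}.

Let $\bz=P_1\bx$. The posterior law of $\bz'=P_1\bx'$ is proportional to $\exp(-\|P(\by-\bz')\|^2/2\sigma^2)\,\mu^m(d\bz')$. Work on the event that $\|P\bw\|^2\le2N$ and $\|A\|^2\le Cm$, which has high probability. On this event, the normalizing constant is at least $e^{-2N}\prod_jq_\sigma(z_j)$, and the likelihood is at most
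\[
e^N\exp\big(-\|A(\bz-\bz')\|^2/(4Cm\sigma^2)\big).
\]
For fixed $\bz$ and $\bz'$, a Gaussian integral bounds the mean of this expression over $A$ by $(C\sigma\sqrt m/\|\bz-\bz'\|)^N$.

Let $d=2^k\sigma$, and consider the shell $d\sqrt m\le\|\bz'-\bz\|<2d\sqrt m$. Its prior mass is at most $e^{4m}\prod_jq_d(z_j)$. Given $\bz$, its expected posterior mass on our event is therefore at most
\[
C^m\,2^{-kN}\prod_j\frac{q_d(z_j)}{q_\sigma(z_j)} .
\]
By \eqref{eq:growth} and the law of large numbers, this is at most $\exp\{m[C-k(r-\rho')\log2]\}$ with high probability. It tends to zero for each $k\ge k_0$, where $k_0$ does not depend on $\sigma$.

Both $\|\bz\|^2$ and $\|\bz'\|^2$ are at most $m(\E\|x\|^2+1)$ with high probability. At fixed $\sigma$, only finitely many shells thus need to be excluded. Together with \eqref{eq:stable}, this proves \eqref{eq:coarse} with $C_1=2^{k_0}\Lambda$.

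\subsection{Refinement}

Now apply Lemma~\ref{le:patch}(b) with a small $\eps$. We write $o_\eps(1)$ for quantities which tend to zero with $\eps$, uniformly in $m$ and $\sigma$.

Let $\BB_0$ be the set of frames for which $x_j$ and $x'_j$ do not lie in a common $F_b$. Distinct sets $F_b$ are at distance at least some $d_\eps>0$. By \eqref{eq:coarse} and the law of large numbers, with high probability
\[
|\BB_0|\le\big(\tfrac52\eps+C_1^2\sigma^2/d_\eps^2\big)m\le3\eps m ,
\]
provided that $\sigma$ is small enough.

For $\BB\subseteq\{1,\dots,m\}$, let $V_\BB(\bx)\subseteq\HH_1^m$ be the product subspace whose $j$th factor is $\HH_1$ if $j\in\BB$ and $P_1S(x_j)$ otherwise. Let $\hat\bz$ minimize $\|P(\by-\bz'')\|$ over
\begin{equation}\label{eq:search}
\bz''\in\bigcup_{|\BB|\le3\eps m}\big(P_1\bx'+V_\BB(\bx')\big).
\end{equation}
Thus we linearize at $\bx'$ but leave a few frames unconstrained.

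Abbreviate $V_\BB=V_\BB(\bx)$. Outside $\BB_0$ we have $S(x'_j)=S(x_j)$. By \eqref{eq:secant}, there is a vector $\zeta$ with $\|\zeta\|\le\eps C_1\sigma\sqrt m$ such that
\[
P_1\bx'+V_\BB(\bx')=\bz+\zeta+V_\BB\qquad\text{for all }\BB\supseteq\BB_0 .
\]
The set \eqref{eq:search} therefore contains $\bz+\zeta+V_\emptyset$. Moreover, $\hat\bz=\bz+\zeta+\hat v$ for some $\hat v\in V_\BB$ with $|\BB|\le6\eps m$.

Let $\Pi_\BB$ project onto $PV_\BB$. Put $f=P(\sigma\bw-\zeta)$, and choose $v_0\in V_\emptyset$ with $Pv_0=\Pi_\emptyset f$. Optimality gives $\|f-P\hat v\|\le\|f-\Pi_\emptyset f\|$. By Pythagoras' theorem, $\|\Pi_\BB f-P\hat v\|\le\|(\Pi_\BB-\Pi_\emptyset)f\|$. Hence
\begin{equation}\label{eq:ls}
\|P(\hat v-v_0)\|\le2\|(\Pi_\BB-\Pi_\emptyset)f\|\le2\|\zeta\|+2\sigma\|(\Pi_\BB-\Pi_\emptyset)\bw\| .
\end{equation}

There are at most $e^{o_\eps(1)m}$ sets with $|\BB|\le6\eps m$. For each of them, $\Pi_\BB-\Pi_\emptyset$ is a projection of rank at most $6\eps nm$ which is independent of $\bw$. By Gaussian concentration and a union bound, the last norm in \eqref{eq:ls} is at most $o_\eps(1)\sqrt m$ for all these sets, with high probability. For small $\eps$, Lemma~\ref{le:rm}(a) and a union bound likewise give $\|Pv\|\ge c\|v\|$ on all the $V_\BB$. Consequently $\|\hat v-v_0\|\le o_\eps(1)\sigma\sqrt m$.

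We compare $v_0$ with the normalized oracle error
\[
\bu=\bU(\bU^*P\bU)^{-1}\bU^*P\bw .
\]
Since $\|P_{T_j}-P_{S(x_j)}\|\le\eps$, there is an isometry $\tilde\bU$ onto $\bigoplus_jS(x_j)$ with $\|\tilde\bU-\bU\|\le2\eps$. Then $v_0=P_1\tilde\bU(\tilde\bU^*P\tilde\bU)^{-1}\tilde\bU^*f$. Both Gram matrices are at least $c^2\Lambda^{-2}I$, and $\|P\bw\|^2\le2N$. It follows that $\|v_0-\sigma P_1\bu\|\le C\eps\sigma\sqrt m$. Altogether, with high probability, $\EE$ holds and
\begin{equation}\label{eq:oracle}
\|\hat\bz-P_1(\bx+\sigma\bu)\|\le o_\eps(1)\,\sigma\sqrt m .
\end{equation}

\subsection{The Mean-Squared Error}

Let $\hat\bx$ be the projection of $\Psi(\hat\bz)$ onto the ball of radius $\sqrt{m(\E\|x\|^2+1)}$ about the origin. With high probability, $\bx$ lies in this ball. Then \eqref{eq:oracle} and F4 give
\begin{equation}\label{eq:final}
\|\hat\bx-\bx\|\le\sigma\|\bu\|+\Big(\sum_j\|\Delta_j\|^2\Big)^{1/2}+o_\eps(1)\,\sigma\sqrt m,
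\end{equation}
where $\Delta_j=\Psi(x_j+\sigma u_j)-x_j-\sigma u_j$. Since $\Psi$ fixes $\XX$,
\[
\|\Delta_j\|\le(\Lambda+1)\dist(x_j+\sigma u_j,\XX)\le(\Lambda+1)\,\sigma\|u_j\| .
\]

For each $t>0$, the quantity
\[
\sup\{\dist(x+\sigma u,\XX)/\sigma:\ u\in T,\ \|u\|\le t\}
\]
is at most $t$, and tends to zero almost surely as $\sigma\to0$, by A1. Given the signal and the kernels, on $\EE$, each $u_j$ is a centered Gaussian vector in $T_j$ with covariance at most $\Lambda^2c^{-2}I$. Splitting according to whether $\|u_j\|\le t$, and then letting $t\to\infty$, shows that $\E[\|\Delta_j\|^2;\EE]=o(\sigma^2)$ uniformly in $j$ and $m$.

By Lemma~\ref{le:rm}(b),
\[
\frac1m\E[\|\bu\|^2;\EE]=\frac1m\E[c_0(P,\bT);\EE]\to C(Q).
\]
Finally, $\|\hat\bx\|^2/m$ is bounded and $\|\bx\|^2/m$ is uniformly integrable. At fixed $\sigma$, the exceptional events therefore contribute nothing to the MSE per frame as $m\to\infty$. Take mean squares in \eqref{eq:final}, and let $m\to\infty$, then $\sigma\to0$, then $\eps\to0$. \qed

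\end{document}
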